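\documentclass{article}
\usepackage{algorithm,algorithmic}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[numbers]{natbib}
\usepackage{times}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corr}{Corollary}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\nE}{\mathbb{E}}
\newcommand{\eqdef}{\triangleq}

\title{Multi-Objective Sequential Prediction without Stationarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multi-objective sequential prediction, a player minimizes one average loss while keeping another below a threshold $\gamma$. Uziel and El-Yaniv studied this problem for stationary ergodic observations and asked when finite-sample bounds are possible. We determine what can be achieved on arbitrary sequences, against experts whose running averages respect the threshold. If the main loss is summed with nonincreasing weights $a_n$, the minimax regret for Lipschitz convex losses has order $(\sum_n na_n^2)^{1/2}$. We also find its order for every finite number $K$ of experts. A universal strategy exists if and only if $na_n=o(a_1+\dots+a_n)$. Logarithmic averaging meets this condition and gives the best possible rate, $\sqrt{\log K/\log N}$ after $N$ rounds. Under ordinary averaging, the optimal competitive ratio for long-run rewards is exactly $\max\{\gamma,1/K\}$.
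\end{abstract}

\section{Introduction}

A forecaster often has a loss to minimize and a budget to respect. Uziel and El-Yaniv \cite{UE} call a strategy $\gamma$-bounded if its long-run average cost is at most $\gamma$, and they seek a $\gamma$-bounded strategy that is as good as every other. Their algorithm aggregates countably many experts, and their analysis assumes a stationary ergodic process. With a single objective, aggregation needs no such assumption: one can match the best expert on every sequence, with an explicit rate \cite{CL}. We ask how much of this remains true with a second objective. The question includes one left open in \cite{UE}, on the possibility of finite-sample bounds.

For i.i.d.\ constraints, vanishing regret is attainable \cite{MYJ,YLL}. For arbitrary sequences, Mannor, Tsitsiklis and Yu \cite{MTY} proved that it is unattainable against a comparator that meets the constraint at the horizon. Later work follows two routes. One settles for a fraction of the best reward \cite{BG,ISSS,CCK}. The other restricts the comparator, which must meet the constraint in every round \cite{NY}, meet it in every window of sublinear length \cite{LDPSM}, or have a spending pattern close to one that never exceeds the per-round budget \cite{BLMSX}. All these restrictions exclude a comparator that saves for a constant fraction of the time and then spends its savings. The definition in \cite{UE} admits such comparators, but it constrains them at all large times, and not only at one horizon.

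We keep that definition and drop all stochastic assumptions. What can be achieved then depends on how the \emph{main} loss is averaged. Give round $n$ a nonincreasing weight $a_n$, leaving the constraint unweighted. We prove the following.
\begin{itemize}
\item We find the minimax regret, up to constants, for all weights, horizons $N$ and numbers of experts $K$. For Lipschitz convex losses and constant comparators, the constraint changes the usual order $(\sum a_n^2)^{1/2}$ into $(\sum na_n^2)^{1/2}$, with no dependence on the dimension.
\item No choice of weights gives average regret of smaller order than $\min\{1,\sqrt{\log K/\log N}\}$, and $a_n=1/n$ attains this order. Accuracy $\epsilon$ thus takes $K^{\Theta(1/\epsilon^2)}$ rounds, compared with $\Theta(\epsilon^{-2}\log K)$ for a single objective.
\item One strategy can match all $\gamma$-bounded members of any countable family, on every sequence, if and only if $na_n=o(a_1+\dots+a_n)$. That strategy never exceeds its budget.
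\item For ordinary averages, even if only limiting performance is compared, the optimal competitive ratio is $\max\{\gamma,1/K\}$.
\end{itemize}
For $a_n=1$, linear regret is known in substance: it is the spend-or-save dilemma of \cite{MTY,ISSS}. Our first lower bound repeats that dilemma on many time scales, with prices that prevent any gain from moving budget between scales. The upper bounds charge for changes of expert, as is done in online buffering \cite{GVW}. To our knowledge, neither the rates nor the possibility of vanishing regret against all $\gamma$-bounded experts was known.

\paragraph{Outline} Section~\ref{sec:form} sets up the game and a quantity $\Psi_N$ that measures its difficulty. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:alg} gives matching algorithms and characterizes the weights that allow universality.

\section{Problem Formulation}
\label{sec:form}

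Let $\cX\subset\mathbb{R}^d$ be compact, and let $\cY\subset\mathbb{R}^m$ be compact and convex. The loss $u$ and the cost $c$ are continuous maps $\cY\times\cX\to[0,1]$, convex in the first argument, and $\gamma\in(0,1)$. In round $n$, a strategy $S$ chooses $y_n\in\cY$ as a function of $x_1,\dots,x_{n-1}$, and then sees $x_n\in\cX$. The sequence $x_1,x_2,\dots$ is arbitrary. An \emph{expert} is a strategy whose predictions the player can consult.

We assume a \emph{safe prediction} $y_0$, which satisfies $c(y_0,x)\le\gamma-\sigma$ for all $x$ and some $\sigma>0$. By the minimax theorem, one exists exactly when the $\gamma$-feasibility hypothesis of \cite{UE} holds for every i.i.d.\ process on $\cX$.

\begin{defn}[Solvency and $\gamma$-boundedness]
Let $Z_n(S)\eqdef\sum_{t\le n}(c(y_t,x_t)-\gamma)$. On a given sequence, $S$ is \emph{solvent} if $Z_n(S)\le0$ in every round played. It is \emph{$\gamma$-bounded} if $\limsup_n Z_n(S)/n\le0$.
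\end{defn}

Fix weights $a_1\ge a_2\ge\dots>0$ and put
\[
L_N(S)\eqdef\sum_{n\le N}a_nu(y_n,x_n),\qquad A_N\eqdef\sum_{n\le N}a_n,\qquad Q_N\eqdef\Big(\sum_{n\le N}na_n^2\Big)^{1/2}.
\]
The regret to an expert $E$ is $L_N(S)-L_N(E)$. Since the weights are nonincreasing,
\begin{equation}\label{eq:naQ}
na_n\le\sqrt2\,Q_n .
\end{equation}
For $a_n=1/n$ we have $A_N=Q_N^2=H_N\eqdef\sum_{n\le N}1/n$, and $L_N/H_N$ is the \emph{logarithmic average} of the loss. Up to $O(1/H_N)$, it is the expected ordinary average at a horizon drawn from $[1,N]$ uniformly on the logarithmic scale.

The minimax regret for $2^k$ experts will turn out to have the order of
\[
\Psi_N(k)\eqdef\inf_{\tau>0}\Big\{k\tau+\sum_{n\le N}a_n\min\{1,na_n/\tau\}\Big\}.
\]
All our lower bounds hold in one linear game, against constant experts.

\begin{defn}[The game $\cG_K$]
Let $\cY=\{y\in[0,1]^K:\sum_iy(i)\le1\}$. An observation $x=(r,s)\in[0,1]^{2K}$ lists $K$ rewards and $K$ costs, and
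\[
u(y,x)=1-y\cdot r,\qquad c(y,x)=y\cdot s .
\]
Expert $e_i$ always predicts the $i$th unit vector. The safe prediction is $0$, with $\sigma=\gamma$.
\end{defn}

Randomization does not help in $\cG_K$. Replacing each prediction by its mean preserves expected losses and costs, and by Fatou's lemma it preserves the almost sure limiting guarantees considered below. We therefore treat deterministic strategies only.

\section{Optimality of $\Psi_N$ and the Limit of Ordinary Averaging}
\label{sec:lower}

We start with three lemmas. The first passes from ordinary sums to weighted sums, the second evaluates $\Psi_N$, and the third is a form of the grouping argument of Montgomery-Smith \cite{MS}.

\begin{lemma}[Abel summation]\label{lem:abel}
If $\sum_{t\le n}f_t\le\sum_{t\le n}g_t$ for all $n\le N$, then $\sum_{n\le N}a_nf_n\le\sum_{n\le N}a_ng_n$.
\end{lemma}
\begin{proof}
Multiply the $n$th inequality by $a_n-a_{n+1}$ for $n<N$, multiply the last one by $a_N$, and add.
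\end{proof}

\begin{lemma}[Size of $\Psi_N$]\label{lem:psi}
We have $\Psi_N(k)\ge A_N\min\{1,2\sqrt{k/H_N}\}$, with equality for $a_n=1/n$. Also, $\Psi_N(1)\ge Q_N/\sqrt2$.
\end{lemma}
\begin{proof}
Let $\theta=\min\{1,2\sqrt{k/H_N}\}$. Since $\theta\le1$, the arithmetic--geometric mean inequality gives
\[
a_n\min\{1,na_n/\tau\}\ge\theta a_n-\frac{\theta^2\tau}{4n}.
\]
Sum over $n$ and use $\theta^2H_N/4\le k$ to get the first bound. For $a_n=1/n$, the choices $\tau\to0$ and $\tau=\sqrt{H_N/k}$ give equality.

For the last claim, only $\tau<Q_N$ needs checking. In that case, (\ref{eq:naQ}) shows that the $n$th summand is at least $na_n^2/(\sqrt2Q_N)$.
\end{proof}

Write $\phi_\tau(v)\eqdef v\min\{1,v/\tau\}$.

\begin{lemma}[Grouping]\label{lem:group}
Let $k\ge1$ be an integer. Any finite family of positive numbers $v_j$ can be split into at most $k$ groups $g$ such that
\[
\sum_g\Big(\sum_{j\in g}v_j^2\Big)^{1/2}\ge\frac{\Gamma}{\sqrt8},\qquad\text{where }\ \Gamma\eqdef\inf_{\tau>0}\Big\{k\tau+\sum_j\phi_\tau(v_j)\Big\}.
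\]
\end{lemma}
\begin{proof}
If there are at most $k$ numbers, use singletons and let $\tau\to0$. Otherwise choose $\tau$ with $\sum_j\min\{1,v_j/\tau\}^2=k$. Let $h$ count the numbers $v_j\ge\tau$, and make each of them a singleton. The squares of the others sum to $(k-h)\tau^2$. Pack these greedily, closing a group as soon as its sum of squares reaches $\tau^2$. This produces at most $k-h$ further groups, each of Euclidean norm at most $\sqrt2\tau$. The sum of all the norms is therefore at least $\sum_j\phi_\tau(v_j)/\sqrt2$. Finally, $\sum_j\phi_\tau(v_j)\ge k\tau$, so $\Gamma\le2\sum_j\phi_\tau(v_j)$.
\end{proof}

The main lower bound also covers players who may overspend.

\begin{thm}[Optimality of $\Psi_N$]\label{thm:lower}
Consider $\cG_K$ with $K=2^k$, $k\ge1$ and $\gamma=1/2$. Let $b_1,\dots,b_N\ge0$, and suppose that $Z_n(S)\le\sum_{t\le n}b_t$ on every sequence, for all $n\le N$. Then there is a sequence on which all $K$ experts are solvent and
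\[
L_N(S)-\min_iL_N(e_i)\ \ge\ 10^{-4}\,\Psi_N(k)-\sum_{n\le N}a_nb_n .
\]
\end{thm}
\begin{proof}
For $2\le j\le\log_2N$, let $h_j$ be the integer power of $2$ with $h_j\le a_{2^j}<2h_j$. Call $j$ \emph{active} if it is the last index in this range with its value of $h_j$. For active $j$ put $v_j=2^jh_j$, and apply Lemma~\ref{lem:group} to these numbers.

We first compare $\Psi_N(k)$ with $\Gamma$. In the sum defining $\Psi_N(k)$, the rounds $n\le3$ contribute at most $3a_1$. For $l\ge2$, the rounds $2^l\le n<2^{l+1}$ contribute at most $8\phi_\tau(2^lh_l)$. This is at most $8\cdot2^{l-j}\phi_\tau(v_j)$, where $j\ge l$ is the active index with $h_j=h_l$. Hence
\begin{equation}\label{eq:psigamma}
\Psi_N(k)\le3a_1+16\Gamma .
\end{equation}

Next we define random prices $P_n$. Draw independent uniform signs $\xi_j$ for the active indices. If $j$ is active and $j'$ is the preceding active index, set
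\[
P_n=\begin{cases}h_j/2,& 2^{j'}<n\le3\cdot2^{j-2},\\ h_j(1/2+\xi_j/4),&3\cdot2^{j-2}<n\le2^j.\end{cases}
\]
For the first active index, read $2^{j'}$ as $0$. After the last of these intervals, set $P_n=0$. Then $0\le P_n\le a_n$. Moreover, $(P_n)$ is a supermartingale: the jump caused by $\xi_j$ has conditional mean zero, and no other jump is upward, because $h_j\le h_{j'}/2$.

Index the experts by $\{0,1\}^k$, with one bit assigned to each group. An expert \emph{saves at} an active $j$ if its bit for the group of $j$ is $1$. In that case its cost is $0$ on $(2^{j-1},3\cdot2^{j-2}]$ and $1$ on $(3\cdot2^{j-2},2^j]$. All other costs are $1/2$. Every expert is thus solvent. Define the rewards by
\[
r_n(i)=P_ns_n(i)/a_n\in[0,1].
\]
The weighted reward of any prediction is now $P_n$ times its cost. Consequently,
\begin{equation}\label{eq:regret}
L_N(S)-\min_iL_N(e_i)=\max_i\sum_{n\le N}P_n\big(s_n(i)-\tfrac12\big)-\sum_{n\le N}P_n\big(c(y_n,x_n)-\tfrac12\big).
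\end{equation}

Saving at $j$ contributes exactly $v_j\xi_j/32$ to the first sum. So the maximum equals $\frac1{32}\sum_g(\sum_{j\in g}v_j\xi_j)_+$. Khintchine's inequality gives $\nE|\sum_{j\in g} v_j\xi_j|\ge(\sum_{j\in g} v_j^2/3)^{1/2}$. By symmetry and Lemma~\ref{lem:group}, the expected maximum is at least $\Gamma/(64\sqrt{24})\ge\Gamma/320$.

Since $P_{N+1}=0$, the second sum in (\ref{eq:regret}) equals $\sum_{n\le N}(P_n-P_{n+1})Z_n(S)$. The value $Z_n(S)$ is determined by $P_1,\dots,P_n$, and given these prices $P_n-P_{n+1}$ has nonnegative mean. The expectation of the second sum is therefore at most
\[
\sum_{n\le N}\nE[P_n-P_{n+1}]\sum_{t\le n}b_t=\sum_{n\le N}b_n\,\nE P_n\le\sum_{n\le N}a_nb_n .
\]
Thus some sequence forces regret at least $\Gamma/320-\sum_{n\le N} a_nb_n$.

Another sequence forces regret $a_1/2$: in round $1$ give reward $1$ to an expert $i$ with $y_1(i)\le1/2$, and let all other rewards and all costs be zero. By (\ref{eq:psigamma}), $\max\{a_1/2,\Gamma/320\}\ge\Psi_N(k)/5126$, which proves the theorem.
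\end{proof}

For $a_n=1/n$, permitting violations of size $O(n^\beta)$ with $\beta<1$ changes the bound by only $O(1)$.

Regret compares the player and an expert at the same horizon. The goal in \cite{UE} concerns only limiting ordinary averages, so one might hope that it survives without stationarity. The next theorem measures exactly how far it fails. In $\cG_K$, let
\[
W(S)\eqdef\liminf_{N\to\infty}\frac1N\sum_{n\le N}y_n\cdot r_n ,
\]
which is one minus the upper limit of the average loss. Call $\rho$ \emph{attainable} if some $S$ is $\gamma$-bounded on every sequence and satisfies $W(S)\ge\rho W(e_i)$ whenever $e_i$ is $\gamma$-bounded. A ratio equal to the per-round budget is familiar from finite-horizon problems \cite{BG,CCK}. Here each expert is judged at its own worst times, which makes the benchmark weaker.

\begin{thm}[Ordinary averages]\label{thm:ratio}
For $K\ge2$ and $\gamma\in(0,1)$, the supremum of the attainable ratios is $\rho_0\eqdef\max\{\gamma,1/K\}$.
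\end{thm}
\begin{proof}
To attain $\gamma$, multiply by $\gamma$ the predictions of any no-regret algorithm for the rewards \cite{CL}. To attain $(1-\epsilon)/K$, let $y_n(i)=(1-\epsilon)/K$ if the past cost of $e_i$ is at most $\gamma(n-1)/(1-\epsilon)$, and let $y_n(i)=0$ otherwise. Each coordinate spends at most $(\gamma n+1)/K$ by time $n$, and a $\gamma$-bounded expert is switched off in only finitely many rounds.

Now suppose that $S$ attains some $\rho>\rho_0$. Fix $\rho'\in(\rho_0,\rho)$ and let $\kappa=\gamma/\rho_0=\min\{1,K\gamma\}$. Choose an integer $J$, and then an integer $q>J+K+2$, such that
\[
\gamma'\eqdef\frac{\rho'\kappa J}{J+K+1}>\gamma,\qquad \rho''\eqdef\rho'+\frac{J+K+2}{q}<\rho .
\]
Let $h_l=q^{l-J}$ for $1\le l\le J$, and let $w_i=q^{-J-i}$. Unless stated otherwise, expert $i$ has reward $w_i$ and cost $0$.

We build the sequence in stages. If $T_0$ rounds have been played, choose a positive integer $\ell\ge q^JT_0$. The stage begins with $K\ell$ default rounds, followed by up to $J$ intervals of $\ell$ rounds each. In interval $l$, the expert $i\equiv l\pmod K$ is \emph{on offer}, with reward $h_l$ and cost $\kappa$. There are two ways for the stage to end.
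\begin{itemize}
\item In each of the $J$ intervals, the player's mean weight on the offered expert exceeds $\rho'$. The stage then ends and has type $0$.
\item There is a first interval $l$ in which this mean is at most $\rho'$. Let $j$ be the expert on offer. The offers stop, and from then until time $T=q^{l+j}\ell$ all experts $i\le j$ get reward $0$. The stage ends at time $T$ and has type $j$. Note that $T>(1+K+J)\ell$ and $w_jT=h_l\ell$.
\end{itemize}
All experts are solvent. Indeed, during interval $l$ at least $(K+l-1)\ell$ rounds of the stage have elapsed, while each expert has spent at most $\kappa\ell\lceil l/K\rceil\le\gamma(K+l-1)\ell$ in the stage.

At the end of a stage of type $0$, the player's average cost is at least $\gamma'$. So only finitely many stages have type $0$. At the end of a stage of type $j\ge1$, the player's total reward is at most
\[
T_0+(K+J)\ell\,\frac{h_l}{q}+\rho'h_l\ell+\frac{w_j}{q}\,T\ \le\ \rho''w_jT .
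\]
The four terms bound the earlier stages, all rewards up to the end of interval $l$ other than the last offer, the last offer, and the remaining rounds.

Let $j$ be the largest type that occurs infinitely often. Then $W(S)\le\rho''w_j$. From some stage on, expert $j$ earns at least $w_j$ in every round, except in the final parts of stages of type $j$. At any time $t$ in such a final part, its total reward is at least $h_l\ell=w_jT\ge w_jt$. Its average reward is therefore eventually at least $w_j$. This gives $W(S)<\rho W(e_j)$, a contradiction.
\end{proof}

\section{Braked Slow Aggregation}
\label{sec:alg}

Our algorithm, \emph{Braked Slow Aggregation} (BSA), has two parts. A slowly changing mixture of the experts proposes a prediction $\bar y_n$. A \emph{brake} then moves the proposal towards $y_0$, by an amount that depends on a reserve $R_n$. Starting from $R_0=0$, and writing $\bar z_n=c(\bar y_n,x_n)-\gamma$, the brake sets
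\begin{equation}\label{eq:brake}
\lambda_n=\frac{5}{\sigma(R_{n-1}+4)},\qquad y_n=\frac{\bar y_n+\lambda_ny_0}{1+\lambda_n},\qquad R_n=R_{n-1}+\frac{\sigma\lambda_n-\bar z_n}{1+\lambda_n}.
\end{equation}
The reserve plays a role similar to that of a virtual queue \cite{NY}. We first show that the brake converts overspending into loss.

\begin{lemma}[Brake]\label{lem:brake}
For any proposals and any sequence, the predictions $y_n$ are solvent. If $b_1,\dots,b_N\ge0$ satisfy $\sum_{t\le n}\bar z_t\le\sum_{t\le n}b_t$ for all $n\le N$, then
\[
\sum_{n\le N}a_n\big(u(y_n,x_n)-u(\bar y_n,x_n)\big)\le\frac2\sigma\sum_{n\le N}a_nb_n+\frac{14}{\sigma^2}\sum_{n\le N}\frac{a_n}{\sqrt n}.
\]
\end{lemma}
\begin{proof}
Let $\Delta_n=R_n-R_{n-1}$. As long as $R_{n-1}\ge0$, we have $|\Delta_n|\le1$. If also $R_{n-1}\le1$, then $\sigma\lambda_n\ge1$ and $\Delta_n\ge0$. By induction, $R_n\ge0$ for all $n$. Convexity gives $c(y_n,x_n)-\gamma\le-\Delta_n$, and solvency follows.

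Put $\zeta_n=\Delta_n/(R_{n-1}+4)$. Since $\sigma\lambda_n\le5/4$, we have $|\Delta_n|\le9/(4\lambda_n)$, and so $|\zeta_n|\le9\sigma/20$. In this range $\zeta_n\le\ln(1+\zeta_n)+\zeta_n^2$. Therefore
\[
\lambda_n\Delta_n=\frac5\sigma\zeta_n\le\frac5\sigma\ln(1+\zeta_n)+\lambda_n\Delta_n\zeta_n\le\frac5\sigma\ln\frac{R_n+4}{R_{n-1}+4}+\frac{\sigma\lambda_n}2 .
\]
By (\ref{eq:brake}), $\sigma\lambda_n=\bar z_n+\Delta_n+\lambda_n\Delta_n$. Summing up to any time $n'$ gives
\[
\frac\sigma2\sum_{t\le n'}\lambda_t\le\sum_{t\le n'}\bar z_t+R_{n'}+\frac5\sigma\ln\Big(1+\frac{R_{n'}}4\Big)\le\sum_{t\le n'}\bar z_t+\frac{9R_{n'}}{4\sigma}.
\]
Given $n\le N$, let $n'$ be the last $t\le n$ with $R_{t-1}\le\sqrt n$. Then $R_{n'}\le2\sqrt n$, and $\lambda_t\le5/(\sigma\sqrt n)$ for $n'<t\le n$. Hence
\[
\sum_{t\le n}\lambda_t\le\frac2\sigma\sum_{t\le n}b_t+\frac{14\sqrt n}{\sigma^2}\le\sum_{t\le n}\Big(\frac{2b_t}\sigma+\frac{14}{\sigma^2\sqrt t}\Big).
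\]
Since $u(y_n,x_n)\le u(\bar y_n,x_n)+\lambda_n$, Lemma~\ref{lem:abel} finishes the proof.
\end{proof}

Now let $E_1,E_2,\dots$ be finitely or countably many experts, with predictions $E_{i,n}$. Define the largest overdraft of $E_i$, its increment, and a penalized loss:
\begin{gather*}
M_n(i)\eqdef\max_{0\le t\le n}Z_t(E_i),\qquad \mu_n(i)\eqdef M_n(i)-M_{n-1}(i)\in[0,1],\\
f_n(i)\eqdef\frac{\sigma u(E_{i,n},x_n)+2\mu_n(i)}3\in[0,1].
\end{gather*}
Algorithm~\ref{alg:bsa} applies exponential weights to $f_n$. Its last step, which mixes with the prior when the learning rate falls, is taken from \cite{OLL,FHPF}.

\begin{algorithm}[tb]
\caption{Braked Slow Aggregation (BSA)}
\label{alg:bsa}
\begin{algorithmic}
\STATE \textbf{Input:} experts $E_i$, a positive prior $\alpha$, thresholds $0<\tau_1\le\tau_2\le\cdots$
\STATE Set $p_1=\alpha$ and $R_0=0$
\FOR{$n=1,2,\dots$}
\STATE Propose $\bar y_n=\sum_ip_n(i)E_{i,n}$
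\STATE Play $y_n$, observe $x_n$ and update $R_n$, as in (\ref{eq:brake})
\STATE Set $g_n=a_n$ if $na_n\le\tau_n$, and $g_n=0$ otherwise
\STATE Form the probability vector $\tilde p_n(i)\propto p_n(i)\exp(-g_nf_n(i)/\tau_n)$
\STATE Set $p_{n+1}=(\tau_n/\tau_{n+1})\,\tilde p_n+(1-\tau_n/\tau_{n+1})\,\alpha$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}[Regret of BSA]\label{thm:upper}
BSA is solvent on every sequence. For every sequence, expert $E_i$ and horizon $N$,
\[
L_N(\mathrm{BSA})-L_N(E_i)\le\frac2\sigma\sum_{n\le N}a_n\mu_n(i)+\frac{B}{\sigma^2},
\]
where $B$ may be taken as follows.
\begin{enumerate}
\item[(a)] $B=60\,\Psi_N(k)$ for at most $2^k$ experts, $k\ge1$, with the uniform prior and a constant threshold chosen for the horizon $N$.
\item[(b)] $B=28\,Q_N\big(5+\ln(1/\alpha(i))\big)$ for any prior, with $\tau_n=Q_n$.
\end{enumerate}
The first term of the bound vanishes when $E_i$ is solvent.
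\end{thm}
\begin{proof}
Solvency follows from Lemma~\ref{lem:brake}. The first $N$ predictions do not depend on $\tau_{N+1}$, so we may take $\tau_{N+1}=\tau_N$. Put
\[
\psi_n=a_n\min\{1,na_n/\tau_n\},\qquad U=\sum_{n\le N}\psi_n,\qquad V=\sum_{n<N}na_n\Big(1-\frac{\tau_n}{\tau_{n+1}}\Big).
\]

We first bound the overspending of the proposals. Let $d_t=\sum_i(p_{t+1}(i)-p_t(i))_+$, and let $D_t(i)=M_t(i)-Z_t(E_i)\in[0,t]$ be the savings of expert $i$. Convexity and summation by parts give
\begin{align*}
\sum_{t\le n}\bar z_t&\le\sum_{t\le n}p_t\cdot(\mu_t-D_t+D_{t-1})\\
&=\sum_{t\le n}p_t\cdot\mu_t-p_n\cdot D_n+\sum_{t<n}(p_{t+1}-p_t)\cdot D_t\ \le\ \sum_{t\le n}(p_t\cdot\mu_t+td_t).
\end{align*}
Lemma~\ref{lem:brake} with $b_t=p_t\cdot\mu_t+td_t$, together with the convexity of $u$, yields
\begin{equation}\label{eq:three}
L_N(\mathrm{BSA})\le\frac3\sigma\sum_{n\le N}a_n\,p_n\cdot f_n+\frac2\sigma\sum_{n\le N}na_nd_n+\frac{14}{\sigma^2}\sum_{n\le N}\frac{a_n}{\sqrt n}.
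\end{equation}
We bound the three sums in turn.

Let $\Phi_n=\tau_n\ln(p_n(i)/\alpha(i))$. By concavity of the logarithm, and since $e^{-v}\le1-v+v^2/2$ for $v\ge0$,
\[
\Phi_{n+1}\ge\tau_n\ln\frac{\tilde p_n(i)}{\alpha(i)}\ge\Phi_n+g_n\big(p_n\cdot f_n-f_n(i)\big)-\frac{g_n^2}{2\tau_n}.
\]
We have $\Phi_1=0$ and $\Phi_{N+1}\le\tau_N\ln(1/\alpha(i))$. If $g_n=a_n$, then $g_n^2/(2\tau_n)\le\psi_n$. If $g_n=0$, then $a_n(p_n\cdot f_n-f_n(i))\le a_n=\psi_n$. Thus
\[
\sum_{n\le N}a_n\,p_n\cdot f_n\le\sum_{n\le N}a_nf_n(i)+\tau_N\ln\frac1{\alpha(i)}+U .
\]

Next, $\tilde p_n\ge(1-g_n/\tau_n)p_n$ coordinatewise, so $d_n\le g_n/\tau_n+1-\tau_n/\tau_{n+1}$. The second sum in (\ref{eq:three}) is therefore at most $U+V$.

If $na_n/\tau_n\ge n^{-1/2}$, then $a_n/\sqrt n\le\psi_n$. Otherwise $a_n/\sqrt n\le\tau_N/n^2$. So the third sum is at most $U+2\tau_N$. Altogether, the theorem holds with
\[
B=28\Big(\tau_N\big(1+\ln(1/\alpha(i))\big)+U+V\Big).
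\]

For (a), note that $V=0$ and $1+\ln(1/\alpha(i))\le2k$, and choose a threshold that nearly attains the infimum defining $\Psi_N(k)$. For (b), we have $U\le\sum_{n\le N}(Q_n^2-Q_{n-1}^2)/Q_n\le2Q_N$, and (\ref{eq:naQ}) gives $V\le\sqrt2\sum_{n<N}(Q_{n+1}-Q_n)\le\sqrt2Q_N$.
\end{proof}

\begin{corr}[The optimal rate]\label{cor:rate}
In $\cG_K$ with $K=2^k\ge2$ and $\gamma=1/2$, the minimax regret of always solvent strategies against solvent experts is $\Theta(\Psi_N(k))$, with absolute constants. For $a_n=1/n$, the minimax average regret is $\Theta(\min\{1,\sqrt{k/H_N}\})$.

Moreover, let $\epsilon<10^{-5}$. Suppose that, for some nonincreasing weights, a strategy guarantees $Z_n\le\epsilon n$ for all $n\le N$ and regret at most $\epsilon A_N$ against solvent experts. Then $H_N\ge10^{-8}k/\epsilon^2$.
\end{corr}
\begin{proof}
Combine Theorems~\ref{thm:lower} and~\ref{thm:upper}(a) with Lemma~\ref{lem:psi}. For the last claim, take $b_n=\epsilon$ to obtain $2\epsilon\ge10^{-4}\min\{1,2\sqrt{k/H_N}\}$.
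\end{proof}

The brake also lets us compete with all constant predictions, with no dependence on the dimension. Identify $y\in\cY$ with the strategy that always predicts it. The proposals below come from gradient descent \cite{Z} with projections onto nested feasible sets, as in \cite{VS}, except that short projections are skipped.

\begin{thm}[Convex comparators]\label{thm:oco}
Let $\cY$ have diameter $D>0$, and let $u$ and $c$ be $G$-Lipschitz in $y$, with $G>0$. For each $N$ there is an always solvent strategy $S$ such that, on every sequence and for every $y\in\cY$ that is solvent up to time $N$,
\[
L_N(S)-L_N(y)\le\Big(\frac{19GD}\sigma+\frac{18}{\sigma^2}\Big)Q_N .
\]
In $\cG_2$ with $\gamma=1/2$, every always solvent strategy has worst-case regret $\Omega(Q_N)$.
\end{thm}
\begin{proof}
The lower bound follows from Theorem~\ref{thm:lower} and Lemma~\ref{lem:psi}. For the upper bound, define
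\[
F_n=\{y\in\cY:Z_t(y)\le0\text{ for all }t\le n\},\qquad\eta=\frac{\sigma D}{GQ_N},\qquad\delta_n=\frac{4G\eta\,na_n}\sigma .
\]
The sets $F_n$ are closed, convex and nested. Start from any $\bar y_1\in\cY$. Let $y'_n$ be the projection of $\bar y_n-\eta a_n\nabla_n$ onto $\cY$, where $\nabla_n$ is a subgradient of $u(\cdot,x_n)$ at $\bar y_n$ of norm at most $G$. If $F_n$ is nonempty and its distance from $y'_n$ exceeds $\delta_n$, let $\bar y_{n+1}$ be the projection of $y'_n$ onto $F_n$. Otherwise let $\bar y_{n+1}=y'_n$. The strategy $S$ applies the brake to these proposals.

Put $\omega_n=\|\bar y_{n+1}-y'_n\|$, so that $\delta_n\omega_n\le\omega_n^2$. For $y\in F_N$,
\[
\|\bar y_{n+1}-y\|^2\le\|\bar y_n-y\|^2-2\eta a_n\big(u(\bar y_n,x_n)-u(y,x_n)\big)+\eta^2a_n^2G^2-\omega_n^2 .
\]
Summing gives
\begin{equation}\label{eq:ogd}
\sum_{n\le N}a_nu(\bar y_n,x_n)-L_N(y)\le\frac{D^2}{2\eta}+\frac{\eta G^2Q_N^2}2-\frac1{2\eta}\sum_{n\le N}\omega_n^2 .
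\end{equation}
The function $Z_t(\cdot)$ is $Gt$-Lipschitz, and $\bar y_{n+1}$ is within $\delta_n$ of $F_n$. Hence
\begin{align*}
\sum_{t\le n}\bar z_t&=Z_n(\bar y_{n+1})+\sum_{t\le n}\big(Z_t(\bar y_t)-Z_t(\bar y_{t+1})\big)\\
&\le Gn\delta_n+\sum_{t\le n}Gt(\eta a_tG+\omega_t).
\end{align*}
Since the weights are nonincreasing, $n\delta_n\le2\sum_{t\le n}\delta_t$. So Lemma~\ref{lem:brake} applies with $b_t=9G^2\eta\,ta_t/\sigma+Gt\omega_t$, and
\[
\frac2\sigma\sum_{n\le N}a_nb_n=\frac{18G^2\eta Q_N^2}{\sigma^2}+\frac1{2\eta}\sum_{n\le N}\delta_n\omega_n .
\]
The negative term in (\ref{eq:ogd}) absorbs the last sum. By the Cauchy--Schwarz inequality, $14\sum_{n\le N} a_n/\sqrt n\le14(\pi/\sqrt6)Q_N\le18Q_N$. Substituting the value of $\eta$ gives the bound.
\end{proof}

We can now say exactly when universality among $\gamma$-bounded experts is possible without stationarity. Statement (iii) below asks much less than (ii), yet the two are equivalent.

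\begin{thm}[Universality on all sequences]\label{thm:univ}
Suppose that $A_N\to\infty$. The following are equivalent.
\begin{enumerate}
\item[(i)] $na_n/A_n\to0$.
\item[(ii)] For every game and every countable family of experts, there is an always solvent strategy $S$ such that, on every sequence and for every expert $E$ that is $\gamma$-bounded on it,
\[
\limsup_{N\to\infty}\frac{L_N(S)-L_N(E)}{A_N}\le0 .
\]
\item[(iii)] In $\cG_2$ with $\gamma=1/2$, some strategy $S$ is $\gamma$-bounded on every sequence and satisfies $\limsup_NL_N(S)/A_N\le\limsup_NL_N(e_i)/A_N$ whenever $e_i$ is $\gamma$-bounded.
\end{enumerate}
\end{thm}
\begin{proof}
Assume (i). Then $Q_N^2=\sum_{n\le N}a_n\cdot na_n=o(A_N^2)$. If $E_i$ is $\gamma$-bounded, then for each $\epsilon>0$ there is a $C$ with $M_n(i)\le\epsilon n+C$ for all $n$. Lemma~\ref{lem:abel} gives $\sum_{n\le N}a_n\mu_n(i)\le\epsilon A_N+Ca_1$. Thus Theorem~\ref{thm:upper}(b) yields (ii). Clearly (ii) implies (iii).

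Suppose that $S$ satisfies (iii) while (i) fails. By monotonicity of the weights, there is a $\delta\in(0,1)$ such that $na_{2n}\ge\delta A_{2n}$ for infinitely many $n$. Call these $n$ \emph{heavy}. Put $\epsilon=\delta/8$. We use two observations, given by their (reward, cost) pairs:
\[
\begin{array}{c|cc}
&e_1&e_2\\\hline
x'&(1,\ 1/2)&(1-\epsilon,\ 0)\\
x''&(0,\ 0)&(1-\epsilon,\ 1)
\end{array}
\]
Take any prefix, of length $T_0$, and continue it with $x'$ forever. Then $e_1$ is $\gamma$-bounded and $L_n(e_1)/A_n\to0$, so $L_n(S)/A_n\to0$. The player's loss on $x'$ is at least $\epsilon(1-y_t(1))$. Therefore, along heavy $n$,
\[
\sum_{T_0<t\le n}(1-y_t(1))\le\frac{L_n(S)}{\epsilon a_{2n}}\le\frac{n}{\epsilon\delta}\cdot\frac{L_n(S)}{A_n}=o(n).
\]
We may thus choose a heavy $n>T_0^2$ by which the player has spent at least $3n/8$. Keep the first $n$ observations and append $n$ copies of $x''$. Repeating this extension defines an infinite sequence.

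On that sequence, $e_2$ has loss $\epsilon$ in every round and has spent at most $t/2+\sqrt t$ by each time $t$. In particular, it is $\gamma$-bounded. Since $S$ is $\gamma$-bounded too, in every sufficiently late extension it has spent at most $9n/8$ by time $2n$. Hence $\sum_{n<t\le2n}y_t(2)\le3n/4$, and
\[
\frac{L_{2n}(S)}{A_{2n}}\ge\frac{na_{2n}}{4A_{2n}}\ge\frac\delta4=2\epsilon .
\]
This contradicts (iii).
\end{proof}

The theorem also has a consequence for ordinary averages.

\begin{corr}\label{cor:cesaro}
Run BSA with $a_n=1/n$ and $\tau_n=Q_n$. On every sequence, and for every $\gamma$-bounded expert $E_i$,
\[
\liminf_{N\to\infty}\frac1N\sum_{n\le N}\big(u(y_n,x_n)-u(E_{i,n},x_n)\big)\le0 .
\]
\end{corr}
\begin{proof}
Otherwise the $n$th partial sum is at least $\epsilon n-C$ for all $n$, for some $\epsilon>0$ and $C$. By Lemma~\ref{lem:abel}, the weighted regret is then at least $\epsilon H_N-C$. This contradicts the proof that (i) implies (ii).
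\end{proof}

\section{Concluding Remarks}

Stationarity can be removed from multi-objective aggregation precisely when the main loss is averaged so that the most recent half of the rounds has vanishing weight. Even then, the best rate is the classical one with $N$ replaced by $\log N$. With ordinary averages, the player can catch up with each $\gamma$-bounded expert infinitely often (Corollary~\ref{cor:cesaro}), but can secure only the fraction $\max\{\gamma,1/K\}$ of its long-run reward at all large times (Theorem~\ref{thm:ratio}). The upper bounds apply to any countable family, including the histogram experts of \cite{UE}, while the lower bounds need only constant experts.

We have not optimized the constants or the dependence on $\sigma$. It would be interesting to find the leading constant for logarithmic averaging, and to learn whether curvature of the main loss improves the rate, as it does with a single objective.

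\begin{thebibliography}{99}

\bibitem{BG}
S.~Balseiro and Y.~Gur.
\newblock Learning in repeated auctions with budgets: Regret minimization and equilibrium.
\newblock {\em Management Science}, 65(9):3952--3968, 2019.

\bibitem{BLMSX}
M.~Braverman, J.~Liu, J.~Mao, J.~Schneider, and E.~Xue.
\newblock A new benchmark for online learning with budget-balancing constraints.
\newblock arXiv preprint, 2025.

\bibitem{CCK}
M.~Castiglioni, A.~Celli, and C.~Kroer.
\newblock Online learning with knapsacks: The best of both worlds.
\newblock In {\em International Conference on Machine Learning}, 2022.

\bibitem{CL}
N.~Cesa-Bianchi and G.~Lugosi.
\newblock {\em Prediction, Learning, and Games}.
\newblock Cambridge University Press, 2006.

\bibitem{FHPF}
H.~Fang, N.~Harvey, V.~Portella, and M.~Friedlander.
\newblock Online mirror descent and dual averaging: Keeping pace in the dynamic case.
\newblock In {\em International Conference on Machine Learning}, 2020.

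\bibitem{GVW}
S.~Geulen, B.~V{\"o}cking, and M.~Winkler.
\newblock Regret minimization for online buffering problems using the weighted majority algorithm.
\newblock In {\em Conference on Learning Theory}, 2010.

\bibitem{ISSS}
N.~Immorlica, K.~Sankararaman, R.~Schapire, and A.~Slivkins.
\newblock Adversarial bandits with knapsacks.
\newblock {\em Journal of the ACM}, 69(6), 2022.

\bibitem{LDPSM}
N.~Liakopoulos, A.~Destounis, G.~Paschos, T.~Spyropoulos, and P.~Mertikopoulos.
\newblock Cautious regret minimization: Online optimization with long-term budget constraints.
\newblock In {\em International Conference on Machine Learning}, 2019.

\bibitem{MYJ}
M.~Mahdavi, T.~Yang, and R.~Jin.
\newblock Stochastic convex optimization with multiple objectives.
\newblock In {\em Advances in Neural Information Processing Systems}, 2013.

\bibitem{MTY}
S.~Mannor, J.~Tsitsiklis, and J.Y.~Yu.
\newblock Online learning with sample path constraints.
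\newblock {\em Journal of Machine Learning Research}, 10:569--590, 2009.

\bibitem{MS}
S.~Montgomery-Smith.
\newblock The distribution of Rademacher sums.
\newblock {\em Proceedings of the American Mathematical Society}, 109(2):517--522, 1990.

\bibitem{NY}
M.J.~Neely and H.~Yu.
\newblock Online convex optimization with time-varying constraints.
\newblock arXiv:1702.04783, 2017.

\bibitem{OLL}
L.~Orseau, T.~Lattimore, and S.~Legg.
\newblock Soft-Bayes: Prod for mixtures of experts with log-loss.
\newblock In {\em Algorithmic Learning Theory}, 2017.

\bibitem{UE}
G.~Uziel and R.~El-Yaniv.
\newblock Multi-objective non-parametric sequential prediction.
\newblock arXiv:1703.01680, 2017.

\bibitem{VS}
R.~Vaze and A.~Sinha.
\newblock $O(\sqrt T)$ static regret and instance dependent constraint violation for constrained online convex optimization.
\newblock arXiv preprint, 2025.

\bibitem{YLL}
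K.~Yu, J.~Lee, and D.~Lee.
\newblock Constrained online convex optimization without Slater's condition.
\newblock arXiv:2606.31480, 2026.

\bibitem{Z}
M.~Zinkevich.
\newblock Online convex programming and generalized infinitesimal gradient ascent.
\newblock In {\em International Conference on Machine Learning}, 2003.

\end{thebibliography}
\end{document}
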